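\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\WF}{\mathcal{WF}}
\newcommand{\BS}{\mathcal{BS}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Greedy}{\mathrm{Greedy}}

\begin{document}

\title{A Short Proof of the Delay Comparison of Delivery Policies in Data Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster that stores erasure-coded files can choose which servers deliver each request. Shah, Bouillard and Baccelli proved that two workload aware policies, water-filling and batch sampling, give smaller workloads and delays than a balanced random policy, in the increasing convex order. Their model has identical FCFS servers, an empty start, and independent, uniformly random placements of the requested files.

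We give a short, self-contained proof of this theorem. If all later requests are routed at random, the expected final cost is a symmetric convex function of the present workloads. A greedy routing decision minimizes all such functions at once, and it also minimizes the present delay. Random decisions can therefore be replaced by greedy ones, one request at a time. Workloads and delays under both policies are handled in one argument, without majorization or Strassen's theorem.

The same argument orders the joint law of the successive delays. It allows arbitrary arrival times, file sizes and chunk sizes, provided that the placements remain independent and uniform given these.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a coded storage cluster, a file of $k$ chunks is kept as $\alpha_k\ge k$ blocks, any $k$ of which determine it. A delivery policy decides which $k$ blocks to fetch, and the request waits for the slowest one. The Balanced Random policy ($\BR$) ignores the workloads of the servers. Water-filling ($\WF$) and Batch Sampling ($\BS$) prefer lightly loaded servers. The main theorem of Shah, Bouillard and Baccelli \cite[Theorems 2 and 3]{SBB17} concerns a symmetric cluster that starts empty. It states that the workload vector found by each request, and the delay of that request, are smaller in the increasing convex order under $\WF$ and $\BS$ than under $\BR$.

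A small example shows the difficulty. Take two servers and send a block of size $2$ to one of them at random. The balanced state $(1,1)$ becomes $(3,1)$, up to order. The unbalanced state $(2,0)$ becomes either $(4,0)$ or $(2,2)$. Thus an advantage in balance can be lost along a sample path. However, $(3,1)$ is the midpoint of $(4,0)$ and $(2,2)$, so the advantage survives in the expectation of any symmetric convex cost. This suggests averaging over the random future first, and only then comparing two routing decisions.

\underline{Contributions:} We turn this observation into a proof with two steps, for the model of Section~\ref{sec:model}.
\begin{enumerate}
\item $\WF$ and $\BS$ are a single greedy rule, run in two boxes of routing vectors, and both boxes contain the choice of $\BR$. Within its box, the rule minimizes the delay and every symmetric convex function of the new workloads (Lemma~\ref{lem:greedy}).
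\item When $\BR$ routes all later requests, the expected cost is such a function of the workloads, and it increases with the present delay. Changing the policy one request at a time then proves the comparison (Theorem~\ref{thm:main}).
\end{enumerate}
Neither step relies on a cited result. The conclusion is somewhat stronger than that of \cite{SBB17}: it holds jointly for the first $n$ delays and the resulting workloads, and conditionally on the arrival times and sizes.

As an application, we recover the delay bounds of \cite[Theorems 4 and 5]{SBB17} for Poisson arrivals, i.i.d.\ file sizes and a constant chunk size. We obtain the second bound, which requires a load below capacity, without the association hypothesis made there.

\underline{Related Work:} The only earlier proof of the comparison that we know is the one in \cite{SBB17}. It establishes majorization for a single arrival, converts this into the increasing convex order, and propagates that order forward in time. Delays are then treated by a further coupling. We retain two of its devices: moving one block between two servers, and averaging a test function over permutations. The effect of such a move on a symmetric convex function is classical \cite{MOA11}, as are exchange arguments for greedy allocation, see e.g.\ \cite{FeG86}.

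Judging a decision by the future cost of a reference policy is the idea of policy improvement \cite{How60}. Krishnan \cite{Kri90} applied it to parallel queues with random splitting as the reference, and convexity under random splitting is studied in \cite{GJM90}. For jobs with a single task that may join any server, the optimality of joining the least workload has a long history, see \cite{Wol77,FoC01} and the dynamic programming treatment in \cite{Koo92}. What we add is the observation that policy improvement reduces the comparison of \cite{SBB17}, delays included, to one exchange of blocks.

Among later works, Wang et al.\ \cite{WHJ19} prove a stationary independence bound for random routing when all jobs have the same number of tasks, at most one per server. They do so without an association hypothesis, which anticipates part 2 of Theorem~\ref{thm:bounds} in that case. Shneer and Stolyar \cite{ShS20} study related workload aware policies as the number of servers grows.

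\underline{Organization:} Section~\ref{sec:model} describes the model and puts the policies in a common form. Section~\ref{sec:comparison} contains the whole proof of the comparison. Section~\ref{sec:bounds} states the delay bounds, whose derivation is in the Appendix, and Section~\ref{sec:conclusions} concludes.

\section{System Model}\label{sec:model}

We use the model of \cite{SBB17}, with fewer assumptions on the arrivals. Superscripts denote the entries of a vector, $|x|$ is the sum of the entries of a nonnegative vector $x$, $e_i$ is the $i$th unit vector, and $\one=(1,\ldots,1)$. Inequalities, minima and positive parts of vectors are taken entrywise. A vector in $\mathbb Z_+^m$ is \emph{balanced} if any two of its entries differ by at most one.

There are $m$ FCFS servers, each working at $\mu$ bits per second. Request $n=0,1,\ldots$ asks for a file of $\kappa_n$ chunks of $c_n$ bits each, and the next request comes $\tau_n$ seconds later. We call $\{(\tau_n,\kappa_n,c_n)\}_0^\infty$ the \emph{input}, and allow it to have any law. In \cite{SBB17} the arrivals are Poisson, the $\kappa_n$ are i.i.d., and the $c_n$ are constant or i.i.d.

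Server $i$ holds $a_n^i$ of the $\alpha_{\kappa_n}\ge\kappa_n$ blocks of the $n$th requested file. Given this \emph{placement} $a_n$, a policy selects a \emph{routing vector} $s_n\in\mathbb Z_+^m$ with $s_n\le a_n$ and $|s_n|=\kappa_n$. The workloads $W_n$ found by request $n$ and its delay $D_n$ are given by $W_0={\bf 0}$ and
\begin{align}
W_{n+1}&=(W_n+c_ns_n-\mu\tau_n\one)^+, \label{eq:W}\\
D_n&=d_{c_n}(W_n,s_n), \label{eq:D}
\end{align}
where
$$d_c(w,s)=\max_{i:\,s^i>0}\,(w^i+cs^i)$$
and an empty maximum is $0$. As in \cite{SBB17}, delays are measured in bits of work.

\begin{assumption}[Symmetry across servers]\label{as:sym}
Given the input, the placements are independent, and $a_n$ is uniform among the balanced vectors with sum $\alpha_{\kappa_n}$. The random choices of a policy use fresh randomness at each request. Ties are broken without regard to server labels or future requests, for instance uniformly at random.
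\end{assumption}

To describe the policies, consider a request for $k$ chunks of size $c$ which has placement $a$ and finds the workloads $w$.

\begin{definition}\label{def:greedy}
Let $u\le b$ be vectors in $\mathbb Z_+^m$ with $|u|\le k\le|b|$. The rule $\Greedy(u,b)$ returns $u$ if $|u|=k$. Otherwise it picks a server $i$ that minimizes $w^i+cu^i$ among those with $u^i<b^i$, and continues as $\Greedy(u+e_i,b)$. The corresponding \emph{box} is
$$B(u,b)=\{r\in\mathbb Z_+^m:\ u\le r\le b,\ |r|=k\}.$$
\end{definition}

Put $q=\lfloor k/m\rfloor$ and $\bar a=\min(a,(q+1)\one)$. Since $a$ is balanced and $|a|\ge k$, we have $a\ge q\one$, and $\bar a$ equals either $a$ or $(q+1)\one$. In particular $|\bar a|\ge k$.

\emph{Balanced Random Policy ($\BR$):} Every server delivers $q$ blocks. The other $k-qm$ blocks come from distinct servers, drawn uniformly among those that hold more than $q$. In other words, the routing vector is uniform on $B(q\one,\bar a)$.

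\emph{Batch Sampling Policy ($\BS$):} This differs from $\BR$ in taking the $k-qm$ least loaded of those servers. It is $\Greedy(q\one,\bar a)$.

\emph{Water-filling Policy ($\WF$):} The blocks are requested one by one, each from the least loaded server that has a block left, counting the blocks already requested. It is $\Greedy({\bf 0},a)$.

Only two properties of $\BR$ enter the comparison.
\begin{itemize}
\item[(a)] Its routing vector lies in the boxes of both greedy policies, because $B(q\one,\bar a)\subseteq B({\bf 0},a)$.
\item[(b)] Given the input, its routing vectors $r_0,r_1,\ldots$ are independent, and the law of each is invariant under permutations of the servers. Indeed, $r_n$ is obtained from $a_n$ and fresh randomness by a rule that ignores labels.
\end{itemize}

\section{Comparison of Delivery Policies}\label{sec:comparison}

We first recall the order in which the policies are compared. We then treat one request, and finally a sequence of requests.

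\subsection{Stochastic order}

A function is \emph{increasing} if it is nondecreasing in each argument, and \emph{symmetric} if permuting its arguments does not change its value. For nonnegative random vectors, $X\le^{icx}Y$ means that $E[g(X)]\le E[g(Y)]$ for every increasing convex real function $g$. Both expectations exist, possibly as $+\infty$, since the integrands are at least $g({\bf 0})$.

\subsection{Comparison of Policies}

The first result is deterministic. It says that no vector in the box does better than the greedy one, either for the present request or for the workloads it leaves behind.

\begin{lemma}\label{lem:greedy}
Let $s$ be returned by $\Greedy(u,b)$, let $r\in B(u,b)$, and let $F:\mathbb R^m\to\mathbb R$ be symmetric and convex. Then
$$d_c(w,s)\le d_c(w,r)\quad\text{and}\quad F(w+cs)\le F(w+cr).$$
\end{lemma}

\begin{IEEEproof}
We use induction on $k-|u|$. If $|u|=k$, then $s=r=u$. Otherwise, let $i$ be the first server picked. By the induction hypothesis, both inequalities hold for every vector in $B(u+e_i,b)$. This settles the case $r^i>u^i$.

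Suppose that $r^i=u^i$. As $|r|>|u|$, some server $j$ has $u^j<r^j\le b^j$. The vector $r'=r+e_i-e_j$ lies in $B(u+e_i,b)$, so it is enough to show that $r'$ is no worse than $r$. Put $y=w+cr$. The rule picked $i$ when $j$ was available, hence
$$y^i=w^i+cu^i\le w^j+cu^j\le y^j-c.$$
The only server whose load grows is $i$, and it reaches $y^i+c\le y^j\le d_c(w,r)$. Thus $d_c(w,r')\le d_c(w,r)$.

By symmetry, the convex function $t\mapsto F(y+t(e_i-e_j))$ takes the value $F(y)$ at both ends of the interval $[0,y^j-y^i]$. This interval contains $c$, so $F(w+cr')\le F(y)$.
\end{IEEEproof}

We now come to the main theorem. Write
$$Z_n=(D_0,\ldots,D_{n-1},W_n)\in\mathbb R_+^{n+m},$$
with a superscript for the policy when needed.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:sym} holds and that $W_0={\bf 0}$. Let $\Pol$ be $\WF$ or $\BS$. Then for every $n\ge0$,
$$Z_n^{\Pol}\le^{icx}Z_n^{\BR},$$
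both conditionally on the input and unconditionally. In particular, for every $n\ge 0$,
\begin{equation}\label{eq:main}
W_n^{\Pol}\le^{icx}W_n^{\BR}\quad\text{and}\quad D_n^{\Pol}\le^{icx}D_n^{\BR}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix the input; the unconditional statement follows by integration. Now $Z_n$ takes finitely many values, and all expectations below are finite. Let $g$ be increasing and convex. Since the servers start empty and are treated alike, the law of $Z_n$ under either policy is invariant under permutations of its last $m$ entries. Replacing $g$ by its average over these permutations, we may assume that it is symmetric in those entries.

For each request $h$, draw its placement $a_h$ and its $\BR$ vector $r_h$. For $0\le l\le n$, let \emph{system $l$} route the first $l$ requests by $\Pol$ and each later request $h$ by $r_h$. Let $J_l$ be the value of $E[g(Z_n)]$ in system $l$. We must prove $J_n\le J_0$, and we do so by showing $J_{l+1}\le J_l$ for $l<n$.

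Condition on the placements and random choices for requests $0,\ldots,l$. Systems $l$ and $l+1$ have the same delays $D_0,\ldots,D_{l-1}$ and the same workloads $W_l=w$. The former routes request $l$ by $r=r_l$, and the latter by the vector $s$ that $\Pol$ selects. Afterwards both use $r_{l+1},\ldots,r_{n-1}$, whose joint law is unaffected by the conditioning. Let $\Phi(\delta,x)$ be the expectation of $g(Z_n)$ over these later vectors when we set
$$D_l=\delta,\qquad W_{l+1}=(x-\mu\tau_l\one)^+$$
and continue by (\ref{eq:W}) and (\ref{eq:D}). This function has three properties.
\begin{itemize}
\item It is increasing in $\delta$, because $g$ is increasing.
\item It is convex in $x$. For fixed routing vectors, each entry of $Z_n$ is built from constants and entries of $x$ by sums and maxima, so it is convex in $x$. Applying the increasing convex function $g$ and averaging both preserve convexity.
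\item It is symmetric in $x$. Applying one permutation to $x$ and to all of $r_{l+1},\ldots,r_{n-1}$ preserves the delays and permutes $W_n$, so it preserves $g(Z_n)$. By (b), it also preserves the joint law of these vectors.
\end{itemize}
Put $c=c_l$. By (a), Lemma~\ref{lem:greedy} applies to $s$ and $r$. Its two inequalities give, in turn,
\begin{align*}
\Phi(d_c(w,s),w+cs)&\le\Phi(d_c(w,r),w+cs)\\
&\le\Phi(d_c(w,r),w+cr).
\end{align*}
The first and last terms are the conditional expectations of $g(Z_n)$ in systems $l+1$ and $l$. Averaging gives $J_{l+1}\le J_l$.

Finally, (\ref{eq:main}) follows by taking functions of $Z_n$ that depend only on $W_n$, and functions of $Z_{n+1}$ that depend only on $D_n$.
\end{IEEEproof}

The relations (\ref{eq:main}) are Theorems 2 and 3 of \cite{SBB17}, together with their extension to random chunk sizes in \cite[Section V]{SBB17}. The joint statement also compares quantities such as the worst delay $\max_{h<n}D_h$, which a comparison of the marginals does not control.

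The single arrival result \cite[Theorem 1]{SBB17} is a consequence of Lemma~\ref{lem:greedy}. For its majorization statements, let $F$ be the sum of the $p$ largest entries, for $1\le p\le m$. For its statement on exchangeable workloads, let $F$ be the average of a test function over permutations.

Let us indicate where the saving comes from. The proof in \cite{SBB17} uses a case analysis of order statistics (Lemma 4 there), one exchange argument for each policy (Theorem 1), a passage through Schur-convex functions (Lemma 1), a coupling from Strassen's theorem (Lemma 2), an induction for the workloads (Theorem 2), and a block by block coupling for the delays (Theorem 3). Here, the two systems compared at each step find the \emph{same} workloads and use the \emph{same} later routing vectors. No order between different states has to be propagated, and one exchange, evaluated directly on $\Phi$, serves for both policies and both performance measures.

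\section{Association and Delay Bounds}\label{sec:bounds}

This section applies Theorem~\ref{thm:main} and plays no part in its proof. We now take Poisson arrivals of total rate $\lambda$, a constant chunk size $c$, and i.i.d.\ sizes $\kappa_n$ that are independent of the arrivals. The load per server is $\rho=\lambda cE[\kappa_0]/m$.

\begin{definition}
A random vector $X$ is \emph{associated} if $\mathrm{Cov}(f(X),g(X))\ge0$ for all bounded increasing measurable functions $f$ and $g$.
\end{definition}

We use two standard results.

\begin{proposition}[see \cite{EPW67}]\label{prop:assoc}
A real random variable is associated. Association is preserved by concatenating independent vectors and by applying increasing maps. An associated vector $X$ in $\mathbb R^m$ satisfies
\begin{equation}\label{eq:orthant}
P(X\le x)\ge\prod_{i=1}^mP(X^i\le x^i),\quad x\in(-\infty,\infty]^m.
\end{equation}
\end{proposition}

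\begin{proposition}[Harris--FKG, Chap.\ 20 of \cite{LaP17}]\label{prop:fkg}
Consider two bounded measurable functionals of a Poisson process with $\sigma$-finite intensity. If neither can decrease when a point is added, then their covariance is nonnegative.
\end{proposition}

Under $\BR$, each server on its own is an $M/GI/1$ queue, with arrival rate $\lambda$ and service requirements distributed as $cr_0^1$ bits. Following \cite{SBB17}, we call it the Cavity Queue. Let $\tilde W_n$ consist of $m$ independent copies of the workload that request $n$ finds in this queue. When $\rho<\mu$, let $\tilde W$ consist of $m$ independent copies of its stationary workload.

Fix $k$ with $P(\kappa_0=k)>0$, and let $D_n^k$ have the law of $D_n$ given $\kappa_n=k$. Let $r$ be uniform among the balanced vectors with sum $k$, independently of everything else. The next theorem bounds $D_n^k$ by the delay in a cluster of independent queues.

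\begin{theorem}\label{thm:bounds}
Suppose that Assumption~\ref{as:sym} holds, that $W_0={\bf 0}$, and that the input is as above. For each of $\WF$, $\BS$ and $\BR$, and every $n\ge0$, the following hold.
\begin{enumerate}
\item If the $\BR$ vector $r_0$ is associated, then so is $W_n^{\BR}$, and $D_n^k\le^{icx}d_c(\tilde W_n,r)$.
\item If $\rho<\mu$, then $D_n^k\le^{icx}d_c(\tilde W,r)$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix. Part 1 is \cite[Theorem 4]{SBB17}, and we derive it from the comparison in the same way. Part 2 is \cite[Theorem 5]{SBB17} without the hypothesis that $r_0$ is associated.

\section{Conclusions}\label{sec:conclusions}

In a symmetric cluster that starts empty, the advantage of $\WF$ and $\BS$ over $\BR$ rests on two facts. A future routed by $\BR$ assigns a symmetric convex cost to the present workloads, and the greedy rule minimizes such costs along with the present delay. The convexity uses the fact that the reference policy ignores the workloads. For this reason the argument, like that of \cite{SBB17}, does not compare $\WF$ with $\BS$ over a sequence of requests.

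\begin{thebibliography}{14}

\bibitem{SBB17}
V.~Shah, A.~Bouillard, and F.~Baccelli, ``Delay comparison of delivery and coding policies in data clusters,'' arXiv:1706.02384, 2017.

\bibitem{MOA11}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold, {\em Inequalities: Theory of Majorization and Its Applications}. Springer, 2nd~ed., 2011.

\bibitem{FeG86}
A.~Federgruen and H.~Groenevelt, ``The greedy procedure for resource allocation problems: Necessary and sufficient conditions for optimality,'' {\em Operations Research}, vol.~34, no.~6, 1986.

\bibitem{How60}
R.~A. Howard, {\em Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{Kri90}
K.~R. Krishnan, ``Joining the right queue: A state-dependent decision rule,'' {\em IEEE Transactions on Automatic Control}, vol.~35, no.~1, 1990.

\bibitem{GJM90}
L.~G\"un, A.~Jean-Marie, A.~M. Makowski, and T.~Tedijanto, ``Convexity results for parallel queues with Bernoulli routing,'' ISR Tech. Rep. TR 1990-52, University of Maryland, 1990.

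\bibitem{Wol77}
R.~W. Wolff, ``An upper bound for multi-channel queues,'' {\em Journal of Applied Probability}, vol.~14, no.~4, 1977.

\bibitem{FoC01}
S.~G. Foss and N.~I. Chernova, ``On optimality of the FCFS discipline in multiserver queueing systems and networks,'' {\em Siberian Mathematical Journal}, vol.~42, no.~2, 2001.

\bibitem{Koo92}
G.~M. Koole, ``On the optimality of FCFS for networks of multi-server queues,'' Tech. Rep. BS-R9235, CWI, Amsterdam, 1992.

\bibitem{WHJ19}
W.~Wang, M.~Harchol-Balter, H.~Jiang, A.~Scheller-Wolf, and R.~Srikant, ``Delay asymptotics and bounds for multi-task parallel jobs,'' {\em Queueing Systems}, vol.~91, 2019. arXiv:1710.00296.

\bibitem{ShS20}
S.~Shneer and A.~L. Stolyar, ``Large-scale parallel server system with multi-component jobs,'' arXiv:2006.11256, 2020.

\bibitem{EPW67}
J.~D. Esary, F.~Proschan, and D.~W. Walkup, ``Association of random variables, with applications,'' {\em Annals of Mathematical Statistics}, vol.~38, no.~5, 1967.

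\bibitem{LaP17}
G.~Last and M.~Penrose, {\em Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Loy62}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' {\em Proceedings of the Cambridge Philosophical Society}, vol.~58, no.~3, 1962.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:bounds}}

Integrate the conditional statement of Theorem~\ref{thm:main} over the inputs with $\kappa_n=k$. Since $W_n^{\BR}$ is independent of $(\kappa_n,r_n)$, all three policies satisfy
$$D_n^k\le^{icx}d_c(W_n^{\BR},r).$$
Next, let a nonnegative vector $X$ satisfy (\ref{eq:orthant}), and let $\tilde X$ have the same marginals and independent entries, both vectors being independent of $r$. Condition on $r$ and use (\ref{eq:orthant}) with $x^i=t-cr^i$ if $r^i>0$ and $x^i=\infty$ otherwise. This gives $P(d_c(X,r)\le t)\ge P(d_c(\tilde X,r)\le t)$ for all $t$, and hence
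\begin{equation}\label{eq:indep}
d_c(X,r)\le^{icx}d_c(\tilde X,r).
\end{equation}

For part 1, recursion (\ref{eq:W}) makes $W_n^{\BR}$ an increasing function of $r_0,\ldots,r_{n-1}$ and $-\tau_0,\ldots,-\tau_{n-1}$. These are independent, and each is associated. By Proposition~\ref{prop:assoc}, $W_n^{\BR}$ is associated, and (\ref{eq:indep}) applies with $X=W_n^{\BR}$.

For part 2, let $T_1<T_2<\cdots$ be a Poisson process of rate $\lambda$ on $(0,\infty)$, with i.i.d.\ marks $R_1,R_2,\ldots$ distributed as $r_0$. Set $T_0=0$ and
$$V^i=\sup_{t\ge0}\Big(c\sum_{h\ge1:\,T_h\le t}R_h^i-\mu t\Big),\quad i=1,\ldots,m.$$
Unrolling (\ref{eq:W}) and reversing the order of the first $n$ requests shows that $W_n^{\BR}$ has the law of the same vector with $t$ restricted to $\{T_0,\ldots,T_n\}$. Therefore $d_c(W_n^{\BR},r)\le^{icx}d_c(V,r)$. As $\rho<\mu$, each $V^i$ is almost surely finite and has the law of the stationary workload of the Cavity Queue \cite{Loy62}.

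Adding a marked point cannot decrease any $V^i$. Proposition~\ref{prop:fkg} thus applies to the negated indicators of the events $\{V^i\le x^i\}$ and of their intersections. Applying it $m-1$ times shows that $V$ satisfies (\ref{eq:orthant}). Now (\ref{eq:indep}) with $X=V$ completes the proof.

\end{document}
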